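\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\p}{\boldsymbol}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\cb}{\boldsymbol{c}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\betaopt}{\beta_{\mathsf{opt}}}
\newcommand{\betalin}{\beta_{\mathsf{lin},q}}
\newcommand{\ravg}{r_{\mathsf{avg}}}
\newcommand{\gs}[1]{\langle #1\rangle}

\title{The Exact Worst-Case Price of Locality\\ for Linear Index Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An index code has locality at most $r$ if no receiver reads more than $r$ codeword symbols for each message symbol that it decodes. The known general methods for imposing a constant locality on a linear index code can increase its broadcast rate exponentially. We show that a constant factor is enough. If a unicast index coding problem has a scalar or vector linear code of rate $k$, then for every $r>1$ its optimal rate at locality $r$ is at most $\max\{k,(k-1)r/(r-1)\}$, whatever the number $N$ of receivers. The codes are explicit and linear over the same field. They are obtained from coded caching, and their message length can be exponential in $N$. We then prove that this bound is exactly the worst case, for every real $k>2$ and every $r>1$. The converse applies to non-linear codes of any message length. We also show that, for scalar linear codes of length at most a small power of $N$, message length $O(N)$ suffices to obtain locality $1+o(1)$ while adding $N^{\delta}$ to the rate, for any fixed $\delta>0$.
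\end{abstract}

\section{Introduction}

In index coding~\cite{BK,BBJK}, a server broadcasts one codeword to $N$ receivers, each of which wants one message and already holds some of the others. A good code can be far shorter than the $N$ messages together. The best length of a scalar linear code is the \emph{minrank} of the side information graph~\cite{BBJK}, and vector linear and non-linear codes can be shorter still~\cite{LS,BKL,MCJ}. These savings have a cost for the receivers. If the codeword is $k$ times as long as a message, a receiver may have to read $k$ symbols for every symbol that it wants.

Codes in which a receiver reads only a few symbols were considered by Haviv and Langberg~\cite{HL}. Natarajan, Krishnan and Lalitha~\cite{NKL} defined the \emph{locality} $r$ of a code as the number of symbols read per decoded symbol, and asked for the smallest broadcast rate $\beta_G^*(r)$ that a problem $G$ admits at locality $r$. They showed that $\beta_G^*(1)$ is the fractional chromatic number of the interference graph, and found the whole trade-off for the directed $3$-cycle. Together with Dau, they later found the trade-off of vector linear codes for all directed cycles, and that of scalar linear codes when the minrank is $N-1$~\cite{NDKL,NKLD}. In these families, coding saves only one transmission out of $N$.

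Much less is known when the savings are large. For a problem of minrank $k$ over $\Fb_q$, the general method of~\cite{NKL} composes an optimal scalar linear code with a covering code of radius $r$. By the sphere-covering bound, the resulting rate is at least $(q^{k/r}-1)/(q-1)$. Karmoose, Song, Cardone and Fragouli~\cite{KSCF} achieve rate $\min\{N,r2^{\lceil k/r\rceil}\}$ over $\Fb_2$, and show that exponential growth is unavoidable in their model of scalar linear transformations. To our knowledge, no bound on $\beta_G^*(r)$ that is subexponential in $k$ and independent of $N$ was known for any constant $r$. It was therefore unclear whether the large gains of linear index coding can in general be retained under local decoding. We show that they can, and determine exactly how much is lost in the worst case.

\subsection{Contributions and Organization}

Our results are stated in terms of the function
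\begin{equation}\label{eq:Phi}
\Phi(k,r)=\max\left\{k,\ \frac{(k-1)\,r}{r-1}\right\},\quad k\geq 1,\ r>1.
\end{equation}
After fixing the model (Section~\ref{sec:defn}), we prove that every problem with a linear code of rate $k$ satisfies $\beta_G^*(r)\leq\Phi(k,r)$ (Section~\ref{sec:achieve}). Thus locality $2$ at most doubles the rate of a linear code, locality $1+\epsilon$ multiplies it by at most $1+1/\epsilon$, and locality $1+1/\epsilon$ multiplies it by at most $1+\epsilon$. The message length of this construction can be exponential in $N$, so we also give a version with message length $O(N)$ and a weaker guarantee (Section~\ref{sec:short}). We then prove that, for all $k>2$ and $r>1$, the supremum of $\beta_G^*(r)$ over problems of linear rate at most $k$ equals $\Phi(k,r)$, even though $\beta_G^*(r)$ allows non-linear codes (Section~\ref{sec:worst}). We do not settle whether every \emph{non-linear} code can be made local at a constant-factor cost. This question is discussed in Section~\ref{sec:conclusion}.

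The construction runs many instances of the given code. Each receiver reads a small fraction of the resulting codewords in full and treats them as a cache. The little that it needs from each remaining codeword is then delivered by the coded caching scheme of Maddah-Ali and Niesen~\cite{MN}, which we use in the array form of~\cite{YCTC}. That this scheme can deliver linear functions of files was shown in~\cite{WSJTC}, and a similar cancellation underlies the repair of zigzag codes~\cite{TWB}. Our contributions are the reduction from local decodability to coded caching and the converse which shows that this reduction is optimal in the worst case.

{\em Notation:} We write $[N]=\{1,\dots,N\}$ and $[0]=\varnothing$. Bold lower case letters are row vectors. A set used as a subscript selects components, as in $\cb_R=(c_t,t\in R)$ and $\xb_K=(\xb_j,j\in K)$. The complement of $J\subseteq[N]$ is $\bar J$.

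\section{Definitions and Preliminaries}\label{sec:defn}

We use the model of~\cite{NKL}. A unicast index coding problem $G$ has $N$ receivers. Receiver $i$ wants the message $\xb_i$ and knows $\xb_{K_i}$, where $K_i\subseteq[N]\setminus\{i\}$. An index code over a finite alphabet $\Ac$, $|\Ac|>1$, maps the messages $\xb_1,\dots,\xb_N\in\Ac^m$ to a codeword $\cb\in\Ac^\ell$, and specifies a set $R_i\subseteq[\ell]$ for each receiver. The code is \emph{valid} if $\xb_i$ is a function of $(\cb_{R_i},\xb_{K_i})$ for every $i$. Its \emph{broadcast rate}, \emph{locality} and \emph{average locality} are
\begin{equation*}
\beta=\frac{\ell}{m},\qquad r=\max_{i}\frac{|R_i|}{m},\qquad \ravg=\frac1N\sum_{i}\frac{|R_i|}{m}.
\end{equation*}
Clearly $\ravg\leq r\leq\beta$. A code is \emph{linear} over $\Fb_q$ if $\Ac=\Fb_q$ and its encoder is linear, and \emph{scalar} if $m=1$.

\begin{definition}
The function $\beta_G^*(r)$ is the infimum of the rates of valid codes for $G$ with locality at most $r$, over all message lengths. The same infimum over linear codes over $\Fb_q$ is $\beta_{G,q}^*(r)$. When the constraint on locality is dropped, these infima are denoted by $\betaopt(G)$ and $\betalin(G)$.
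\end{definition}

We take $\Ac=\Fb_q$ whenever linear and general codes are compared, so that $\beta_G^*(r)\leq\beta_{G,q}^*(r)$. The minrank $\kappa_q(G)$ is the least length of a valid scalar linear code over $\Fb_q$, and hence $\betalin(G)\leq\kappa_q(G)$.

A receiver may have to read the whole codeword even though it needs only a short function of it. The next definition measures the length of this function.

\begin{definition}
A valid code with message length $m$ and codelength $\ell$ has \emph{digests of length $D$}, where $D\leq\ell$, if there are maps $\varphi_1,\dots,\varphi_N:\Ac^\ell\to\Ac^D$ such that $\xb_i$ is a function of $(\varphi_i(\cb),\xb_{K_i})$ for every $i$. We call $d=D/m$ the \emph{digest ratio}.
\end{definition}

Note that $\varphi_i$ has no access to the side information. The standard decoding rule for linear index codes takes the following form.

\begin{lemma}\label{lem:digest}
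Every valid linear code has linear digests of ratio $1$.
\end{lemma}
\begin{proof}
Write $\cb=\sum_j\xb_j\p B_j$. Fix $i$, and let $W$ be the sum of the row spaces of the matrices $\p B_j$ with $j\notin K_i\cup\{i\}$. Suppose that $\xb_i\p B_i\in W$ for some $\xb_i\neq\p0$. Then some message tuple with this $\xb_i$ and with $\xb_{K_i}=\p0$ is encoded to $\p0$. Receiver $i$ cannot distinguish it from the zero tuple, a contradiction. Hence the linear map $\xb_i\mapsto\xb_i\p B_i+W$ into $\Fb_q^\ell/W$ is injective. In particular $m\leq\ell$. A left inverse of this map gives a linear $\varphi_i:\Fb_q^\ell\to\Fb_q^m$ that vanishes on $W$ and satisfies $\varphi_i(\xb_i\p B_i)=\xb_i$. Then $\xb_i=\varphi_i(\cb)-\sum_{j\in K_i}\varphi_i(\xb_j\p B_j)$.
\end{proof}

For the converse we take the messages to be independent and uniform, and measure entropy to the base $|\Ac|$. Given a code and sets $U\subseteq[\ell]$ and $J\subseteq[N]$, define
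\begin{equation*}
g_U(J)=H(\cb_U\,|\,\xb_{\bar J}).
\end{equation*}

\begin{lemma}\label{lem:g}
The function $g_U$ is non-decreasing, and $g_U(\varnothing)=0$. For $i\notin J$, the increment $g_U(J\cup\{i\})-g_U(J)$ has the following properties:
(i) it does not increase when $J$ is enlarged within $[N]\setminus\{i\}$; and
(ii) it is at least $I(\xb_i;\cb_U|\xb_{K_i})$ if $J\cap K_i=\varnothing$.
\end{lemma}
\begin{proof}
The codeword is a function of the messages, so $g_U(\varnothing)=0$. Let $P=[N]\setminus(J\cup\{i\})$. The increment equals $I(\xb_i;\cb_U|\xb_P)\geq0$. Since $\xb_i$ is independent of $\xb_P$, it also equals $I(\xb_i;\cb_U,\xb_P)$, which is non-decreasing in $P$. This proves~\emph{(i)}. It also proves~\emph{(ii)}, because $K_i\subseteq P$ in that case.
\end{proof}

\section{Every Linear Index Code Can Be Made Local}\label{sec:achieve}

\subsection{Preliminaries}

We recall the arrays that Yan, Cheng, Tang and Chen~\cite{YCTC} introduced to describe coded caching schemes. We omit the regularity conditions in their definition, which are not needed here.

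\begin{definition}
An $F\times N$ array $\p P$ with entries in $[S]\cup\{*\}$ is a \emph{placement delivery array} (PDA) if, for any two distinct positions $(f,i)$ and $(f',j)$,
\begin{equation}\label{eq:pda}
\p P_{f,i}=\p P_{f',j}\in[S]\ \Longrightarrow\ \p P_{f',i}=\p P_{f,j}=*.
\end{equation}
Its \emph{density} is the largest fraction of stars in a column, and its \emph{load} is $S/F$.
\end{definition}

Deleting columns preserves~\eqref{eq:pda} and does not increase the density. The following array is the scheme of~\cite{MN}.

\begin{lemma}\label{lem:mn}
For every $N$ and every rational $p\in(0,1)$ there is a PDA with $N$ columns, density $p$ and load at most $1/p-1$.
\end{lemma}
\begin{proof}
Let $n\geq N$ be the least integer for which $b=pn$ is an integer. Index the rows by the $b$-subsets $T$ of $[n]$ and the columns by $i\in[N]$, and identify $[S]$ with the set of $(b+1)$-subsets of $[n]$. Put $\p P_{T,i}=*$ if $i\in T$, and $\p P_{T,i}=T\cup\{i\}$ otherwise. If two distinct positions $(T,i)$ and $(T',j)$ contain the same set, then $i\neq j$, and so $i\in T'$ and $j\in T$. This is~\eqref{eq:pda}. The density is $b/n=p$, and the load is $\binom{n}{b+1}/\binom nb=(n-b)/(b+1)\leq1/p-1$.
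\end{proof}

We will use these arrays to prove

\begin{theorem}\label{thm:achieve}
For every unicast index coding problem $G$, every finite field $\Fb_q$ and every $r>1$,
\begin{equation*}
\beta_G^*(r)\leq\beta_{G,q}^*(r)\leq\Phi\big(\betalin(G),r\big).
\end{equation*}
\end{theorem}

\subsection{Index codes from placement delivery arrays}

\begin{lemma}\label{lem:transform}
Suppose that $G$ has a valid code with message length $M$, rate $k$ and digest ratio $d$. Let $\p P$ be an $F\times N$ PDA with density $p$ and load $S/F$. Then $G$ has a valid code with message length $FM$,
\begin{equation*}
\text{rate } k+\frac{dS}{F}\quad\text{and locality at most } d+p(k-d).
\end{equation*}
If the given code and its digests are linear, so is the new code.
\end{lemma}
\begin{proof}
Give $\Ac$ the structure of an abelian group, using field addition in the linear case. Split each message $\xb_i\in\Ac^{FM}$ into blocks $\xb_i^{1},\dots,\xb_i^{F}\in\Ac^M$. For $f\in[F]$, let $\yb^f\in\Ac^{kM}$ be the codeword that the given code assigns to $(\xb_1^f,\dots,\xb_N^f)$. For $s\in[S]$, let
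\begin{equation}\label{eq:z}
\zb^s=\sum_{(f,j):\ \p P_{f,j}=s}\varphi_j(\yb^f)\ \in\Ac^{dM}.
\end{equation}
The new codeword is $(\yb^1,\dots,\yb^F,\zb^1,\dots,\zb^S)$. It has the stated rate, and it is a linear function of the messages in the linear case.

For each row $f$, receiver $i$ reads $\yb^f$ if $\p P_{f,i}=*$, and reads $\zb^s$ if $\p P_{f,i}=s$. We claim that it can compute $\varphi_i(\yb^f)$ for every $f$. This is clear if $\p P_{f,i}=*$. If $\p P_{f,i}=s$, then $\varphi_i(\yb^f)$ is one of the terms in~\eqref{eq:z}. Any other term $\varphi_j(\yb^{f'})$ has $\p P_{f',i}=*$ by~\eqref{eq:pda}. The receiver has therefore read all of $\yb^{f'}$, and can compute that term and subtract it. This proves the claim. The receiver now recovers each block $\xb_i^f$ from $\varphi_i(\yb^f)$ and its side information.

Let $p_i\leq p$ be the fraction of stars in column $i$. Then $|R_i|/(FM)\leq p_ik+(1-p_i)d$, which is at most $d+p(k-d)$ because $d\leq k$.
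\end{proof}

\subsection{Proof of Theorem~\ref{thm:achieve}}

Consider a valid code with rate $k$ and digest ratio $d$, and let $r>d$. If $r\geq k$, this code already has locality at most $r$. Otherwise $p_0=(r-d)/(k-d)$ lies in $(0,1)$. For each rational $p\in(0,p_0]$, Lemmas~\ref{lem:mn} and~\ref{lem:transform} give a code with locality at most $r$ and rate at most $k-d+d/p$. Letting $p\to p_0$, we obtain in both cases
\begin{equation}\label{eq:general}
\beta_G^*(r)\leq\max\left\{k,\ \frac{(k-d)\,r}{r-d}\right\}.
\end{equation}
If the given code is linear, then by Lemma~\ref{lem:digest} we may take $d=1$, and all the codes constructed are linear. Hence $\beta_{G,q}^*(r)\leq\Phi(k,r)$. Since $\Phi$ is continuous, the theorem follows on letting $k$ tend to $\betalin(G)$.\hfill$\square$

\subsection{Corollaries and remarks}

Since $\Phi(k,r)\leq kr/(r-1)$, Theorem~\ref{thm:achieve} determines the linear trade-off of every problem up to a factor that depends only on $r$.

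\begin{corollary}\label{cor:factor}
For every $G$, every $\Fb_q$ and every $r>1$,
\begin{equation*}
\betalin(G)\leq\beta_{G,q}^*(r)\leq\frac{r}{r-1}\,\betalin(G).
\end{equation*}
\end{corollary}

\begin{example}
Let $\kappa_2(G)=100$, with $N$ arbitrary. Taking $p=1/99$ gives a binary linear code with locality at most $2$ and rate at most $198$. Taking $p=1/11$ gives locality at most $10$ and rate at most $110$. The scheme based on covering codes has rate at least $2^{50}-1$ at locality $2$.
\end{example}

Inequality~\eqref{eq:general} does not require linearity. Let $\gamma_G(r)$ be the infimum of the rates of all valid codes for $G$ that have digests of ratio at most $r$. The next result says that, up to constant factors, reading few symbols is no harder than decoding from a short function of the codeword.

\begin{corollary}\label{cor:nonlinear}
For every $G$, $r\geq1$ and $\epsilon>0$, we have $\gamma_G(r)\leq\beta_G^*(r)$ and
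\begin{equation*}
\beta_G^*\big((1+\epsilon)r\big)\leq(1+1/\epsilon)\,\gamma_G(r).
\end{equation*}
\end{corollary}
\begin{proof}
For the first inequality, use the vectors $\cb_{R_i}$, padded to a common length, as digests. For the second, apply~\eqref{eq:general} at locality $r'=(1+\epsilon)r$ to a code with rate $k$ and digest ratio $d\leq r$. The bound obtained is at most $kr'/(r'-r)=(1+1/\epsilon)k$.
\end{proof}

\section{Designing Local Codes with Short Messages}\label{sec:short}

For fixed $p$, the array of Lemma~\ref{lem:mn} has exponentially many rows in $N$. Lemma~\ref{lem:transform} accepts any PDA, so caching schemes with small subpacketization yield local index codes with short messages. We use the scheme of Shanmugam, Tulino and Dimakis~\cite{STD}, which rests on the following result of Alon, Moitra and Sudakov. A matching in a graph is \emph{induced} if no edge of the graph joins endpoints of two different edges of the matching.

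\begin{lemma}[{\cite[Theorem~2.6]{AMS}}]\label{lem:ams}
For every $\delta>0$ there are an integer $C\geq2$ and $\theta\in(0,1)$ with the following property. For every sufficiently large even $n$, there is a graph on $F=C^n$ vertices, with at most $F^{2-\theta}$ missing edges, whose edges can be partitioned into at most $F^{1+\delta}$ induced matchings.
\end{lemma}

\begin{theorem}\label{thm:short}
For every $\delta>0$ there are constants $C',\xi>0$ such that the following holds for all sufficiently large $N$. Every problem $G$ with $N$ receivers has, over every field $\Fb_q$, a valid linear code with
\begin{equation*}
m\leq C'N,\quad \beta\leq\kappa_q(G)+N^{\delta},\quad r\leq1+\kappa_q(G)N^{-\xi}.
\end{equation*}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:ams} with $\delta/2$ in place of $\delta$, and choose an even $n$ with $2N\leq F\leq2C^2N$. Index the rows and columns of an array by the vertices of the graph. If $\{u,v\}$ is an edge, let $\p P_{u,v}$ be the index of the matching that contains it. Put stars in all other positions, including the diagonal.

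Two distinct positions with the same integer come either from the two orientations of one edge or from two edges of one induced matching. Condition~\eqref{eq:pda} holds in the first case because the diagonal consists of stars, and in the second case because the matching is induced.

The array has at most $F+2F^{2-\theta}\leq3F^{2-\theta}$ stars. Hence at least $F/2\geq N$ columns have at most $6F^{1-\theta}$ stars each. Keep $N$ such columns. For large $N$, the resulting PDA has density at most $6F^{-\theta}\leq N^{-\theta/2}$ and load at most $F^{\delta/2}\leq N^\delta$. Now apply Lemmas~\ref{lem:digest} and~\ref{lem:transform} to an optimal scalar linear code, and set $C'=2C^2$ and $\xi=\theta/2$.
\end{proof}

In particular, the locality in Theorem~\ref{thm:short} is $1+o(1)$ whenever $\kappa_q(G)\leq N^{\xi/2}$.

\section{The Worst-Case Locality-Rate Trade-Off}\label{sec:worst}

The construction of Section~\ref{sec:achieve} uses nothing about a problem except a linear code for it. We now show that no better bound in terms of the rate of that code is possible, even if the local code is non-linear and is designed for the problem at hand.

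\begin{theorem}\label{thm:worst}
Fix a finite field $\Fb_q$ and a real number $k>2$. Then, for every $r>1$,
\begin{equation*}
\sup_{G:\ \betalin(G)\leq k}\beta_G^*(r)=\max\left\{k,\ \frac{(k-1)\,r}{r-1}\right\}.
\end{equation*}
Moreover, a single sequence of problems, each satisfying $\betaopt=\betalin\leq k$, approaches the supremum for all $r>1$.
\end{theorem}

The upper bound follows from Theorem~\ref{thm:achieve}, since $\Phi$ is non-decreasing in $k$. It remains to construct the sequence and prove the converse.

\subsection{The index coding problems}

\begin{definition}
Let $Q$ be a prime power, $M\geq1$ and $L\geq2M+1$. The problem $G_Q(L,M)$ has one receiver $i$ for each pair $(V_i,W_i)$ of subspaces with $\Fb_Q^L=V_i\oplus W_i$ and $\dim V_i=M$. Its side information is
\begin{equation*}
K_i=\{\,j\neq i\ |\ V_j\not\subseteq W_i\,\}.
\end{equation*}
\end{definition}

This is a directed version of the universal graphs for minrank~\cite{Pee} and for its fractional analogue~\cite{BC}. It has a linear code of rate $L/M$ over $\Fb_Q$. To see this, let the rows of $\p B_j$ be a basis of $V_j$, and send $\sum_j\xb_j\p B_j$. After subtracting the terms that it knows, receiver $i$ holds a vector in $\xb_i\p B_i+W_i$, which determines $\xb_i$. If $Q$ is a power of $q$, then expanding every symbol in a basis of $\Fb_Q$ over $\Fb_q$ gives
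\begin{equation}\label{eq:linrate}
\betalin\big(G_Q(L,M)\big)\leq L/M.
\end{equation}

For the rest of this section put
\begin{equation*}
a=\frac{L-M-1}{M}\qquad\text{and}\qquad\eta=\frac1{4\sqrt Q}.
\end{equation*}
We will deduce Theorem~\ref{thm:worst} from

\begin{theorem}\label{thm:converse}
Every valid index code for $G_Q(L,M)$, over any alphabet and with any message length, satisfies $\beta\geq L/M$ and
\begin{equation}\label{eq:converse}
(1-\eta\beta)\left(\frac1{\ravg}+\frac a\beta\right)\leq1.
\end{equation}
\end{theorem}

The idea of the proof is as follows. For a subspace $X$ of dimension $L-M-1$, let
\begin{equation*}
J_X=\{\,j\ |\ V_j\subseteq X\,\}.
\end{equation*}
A receiver with $W_i\supset X$ neither knows nor wants any message in $J_X$. On average, these messages contribute at least $am$ symbols of entropy to the codeword. When $Q$ is large, the receivers with $W_i\supset X$ read each position about as often as all the receivers do, so they cannot avoid this interference. If every position were read by the same fraction $r/\beta$ of the receivers, a typical receiver would read at least about $amr/\beta$ symbols of interference. It can afford only $(r-1)m$ such symbols, which gives $1/r+a/\beta\leq1$. The proof must also show that reading some positions more often than others does not help.

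\subsection{Proof of Theorem~\ref{thm:converse}}

Fix a valid code for $G_Q(L,M)$. Choose a receiver $i$ uniformly at random, and then choose $X$ uniformly among the subspaces of $W_i$ of dimension $L-M-1$. By symmetry under $GL_L(\Fb_Q)$, the pair $(X,W_i)$ is uniform over the nested pairs of subspaces of these dimensions, and $X$ is uniform over the subspaces of its dimension. Entropies are always computed over the messages, for fixed values of such auxiliary choices, and $\Eb$ averages over the auxiliary choices. For a fixed set $U\subseteq[\ell]$, let
\begin{equation*}
\iota(U)=\Eb\,I(\xb_i;\cb_U\,|\,\xb_{K_i}).
\end{equation*}

The first lemma shows that a set of positions which is useful to the average receiver also carries a proportional amount of interference. Its proof is a sliding-window argument, of the kind used for cyclically symmetric problems in~\cite{BKL,MCJ}.

\begin{lemma}\label{lem:window}
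For every $U\subseteq[\ell]$,
\begin{equation*}
\Eb\,g_U(J_X)\geq a\,\iota(U)\quad\text{and}\quad H(\cb_U)\geq\frac LM\,\iota(U).
\end{equation*}
\end{lemma}
\begin{proof}
Write $g=g_U$, $\iota=\iota(U)$ and $n=L-M+1$. Choose an ordered basis $\p e_1,\dots,\p e_L$ of $\Fb_Q^L$ uniformly at random. For $b\in[n]$, let $j_b$ be the receiver for which $V_{j_b}$ is spanned by $\p e_b,\dots,\p e_{b+M-1}$ and $W_{j_b}$ is spanned by the other basis vectors. The receivers $j_1,\dots,j_n$ are distinct, and each is uniformly distributed. Let $\Gamma_0=0$, and for $b\in[n]$ let
\begin{equation*}
\Gamma_b=\Eb\,g(\{j_1,\dots,j_b\}),\qquad\Delta_b=\Gamma_b-\Gamma_{b-1}.
\end{equation*}

A cyclic shift of the basis shows that $(j_2,\dots,j_n)$ has the same distribution as $(j_1,\dots,j_{n-1})$. By Lemma~\ref{lem:g}\emph{(i)}, for $1\leq b<n$,
\begin{equation*}
\Delta_{b+1}\leq\Eb\big[g(\{j_2,\dots,j_{b+1}\})-g(\{j_2,\dots,j_b\})\big]=\Delta_b.
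\end{equation*}

The space $W_{j_n}$ is spanned by $\p e_1,\dots,\p e_{L-M}$, so it contains $V_{j_b}$ for every $b\leq n-M$. Hence $K_{j_n}$ contains none of $j_1,\dots,j_{n-M}$. By the monotonicity of $g$ and Lemma~\ref{lem:g}\emph{(ii)},
\begin{equation}\label{eq:lastwindow}
\Gamma_n\geq\Eb\,g(\{j_1,\dots,j_{n-M},j_n\})\geq\Gamma_{n-M}+\iota.
\end{equation}
Thus the last $M$ increments add up to at least $\iota$. Since the increments are non-increasing, $\Delta_b\geq\iota/M$ for all $b\leq n-M$. Also $\Delta_1\geq\iota$, by Lemma~\ref{lem:g}\emph{(ii)} with $J=\varnothing$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma_b\geq\frac{M+b-1}{M}\,\iota\qquad\text{for }1\leq b\leq n-M.
\end{equation}

Take $b=L-2M=n-M-1$, which is at least $1$. The span $X'$ of $\p e_1,\dots,\p e_{L-M-1}$ has the same distribution as $X$, and $j_1,\dots,j_b\in J_{X'}$. Hence $\Eb\,g(J_X)\geq\Gamma_b\geq a\iota$. Finally, \eqref{eq:lastwindow} and~\eqref{eq:Gamma} with $b=n-M$ give
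\begin{equation*}
H(\cb_U)\geq\Gamma_n\geq\frac{L-M}{M}\,\iota+\iota=\frac LM\,\iota.\qedhere
\end{equation*}
\end{proof}

Since the code is valid, $\iota([\ell])=m$. Lemma~\ref{lem:window} then gives $\ell\geq H(\cb)\geq Lm/M$, which is the first assertion of Theorem~\ref{thm:converse}.

For the second assertion we need two more lemmas. The first says that $W_i$ and $X$ are nearly uncorrelated. The second handles positions that are read with unequal frequencies.

\begin{lemma}\label{lem:mixing}
For any functions $f$ and $h$ with values in $[0,1]$,
\begin{equation*}
\big|\,\Eb[f(W_i)h(X)]-\Eb[f(W_i)]\,\Eb[h(X)]\,\big|\leq\eta.
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mixing}.
\end{proof}

\begin{lemma}\label{lem:numerical}
Let $a,\mu>0$, let $p_1\geq\cdots\geq p_\ell\geq0$, and let $h_1,\dots,h_\ell\in[0,1]$. Suppose that, for every $u\in\{0,1,\dots,\ell\}$,
\begin{equation}\label{eq:cuts}
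\mu\leq\frac1a\sum_{t\leq u}h_t+\sum_{t>u}p_t(1-h_t).
\end{equation}
Then $\ \mu/\sum_tp_t+a\mu/\ell\leq1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:numerical}.
\end{proof}

Let $p_t=\Pr[t\in R_i]$, so that $\sum_tp_t=\ravg m$. Reorder the codeword positions so that $p_1\geq\cdots\geq p_\ell$, and define
\begin{equation*}
h_t(X)=H\big(c_t\,|\,\cb_{[t-1]},\xb_{\bar J_X}\big)\in[0,1],\qquad h_t=\Eb\,h_t(X).
\end{equation*}
We will verify~\eqref{eq:cuts} with $\mu=m-\eta\ell$.

Fix $u\in\{0,\dots,\ell\}$ and put $U=[u]$. For a given outcome $(i,X)$, write $R'=R_i\setminus U$. Receiver $i$ can decode from $\cb_U$, $\cb_{R'}$ and its side information, so
\begin{align}
m&=I(\xb_i;\cb_U|\xb_{K_i})+I(\xb_i;\cb_{R'}|\cb_U,\xb_{K_i})\nonumber\\
&\leq I(\xb_i;\cb_U|\xb_{K_i})+|R'|-H(\cb_{R'}|\cb_U,\xb_{K_i},\xb_i).\label{eq:decode}
\end{align}
Every $j\in J_X$ has $V_j\subseteq X\subset W_i$, and hence $j\notin K_i\cup\{i\}$. In other words, $K_i\cup\{i\}\subseteq\bar J_X$. Expand the last entropy in~\eqref{eq:decode} by the chain rule, in increasing order of the positions, and enlarge the conditioning in each term, as in the usual proof of Shearer's inequality. This gives
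\begin{equation*}
H(\cb_{R'}|\cb_U,\xb_{K_i},\xb_i)\geq\sum_{t\in R'}h_t(X).
\end{equation*}
Substituting in~\eqref{eq:decode}, we obtain
\begin{equation}\label{eq:pointwise}
m\leq I(\xb_i;\cb_U|\xb_{K_i})+\sum_{t>u}\mathbf 1\{t\in R_i\}\big(1-h_t(X)\big).
\end{equation}

We now average~\eqref{eq:pointwise} over $(i,X)$. The set $U$ does not depend on $(i,X)$. By Lemma~\ref{lem:window} and the chain rule, the first term therefore has mean
\begin{equation*}
\iota(U)\leq\frac1a\,\Eb\,g_U(J_X)=\frac1a\sum_{t\leq u}h_t.
\end{equation*}
For the remaining terms, let $f_t(W)=\Pr[t\in R_i\,|\,W_i=W]$, so that $\Eb f_t(W_i)=p_t$. Given $W_i$, the subspace $X$ is independent of $i$. Hence, by Lemma~\ref{lem:mixing},
\begin{align*}
\Eb\big[\mathbf 1\{t\in R_i\}(1-h_t(X))\big]&=\Eb\big[f_t(W_i)(1-h_t(X))\big]\\
&\leq p_t(1-h_t)+\eta.
\end{align*}
There are at most $\ell$ such terms, so~\eqref{eq:cuts} holds with $\mu=m-\eta\ell=(1-\eta\beta)m$.

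If $\mu\leq0$, then~\eqref{eq:converse} is trivial. Otherwise Lemma~\ref{lem:numerical} gives $\mu/(\ravg m)+a\mu/(\beta m)\leq1$, which is~\eqref{eq:converse}.\hfill$\square$

\subsection{Proof of converse for Theorem~\ref{thm:worst}}

Let $L=\lfloor kM\rfloor$ and $Q=q^M$. Since $k>2$, we have $L\geq2M+1$ for all large $M$, and we put $G^{(M)}=G_Q(L,M)$. By~\eqref{eq:linrate} and Theorem~\ref{thm:converse},
\begin{equation*}
\betaopt(G^{(M)})=\betalin(G^{(M)})=L/M\leq k.
\end{equation*}
As $M\to\infty$, we have $L/M\to k$, $a\to k-1$ and $\eta\to0$.

Fix $r>1$ and write $\beta_M=\beta^*_{G^{(M)}}(r)$. Then $L/M\leq\beta_M\leq\Phi(k,r)$. Take $M$ so large that $\eta\,\Phi(k,r)<1$. Apply~\eqref{eq:converse} to codes of locality at most $r$ whose rates tend to $\beta_M$. Using $\ravg\leq r$, we get
\begin{equation*}
\frac1r+\frac a{\beta_M}\leq\frac1{1-\eta\beta_M}\leq\frac1{1-\eta\,\Phi(k,r)}.
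\end{equation*}
The right-hand side tends to $1$, so $\liminf_M\beta_M\geq(k-1)r/(r-1)$. Also $\liminf_M\beta_M\geq k$. Hence $\beta_M\to\Phi(k,r)$. The sequence $G^{(M)}$ does not depend on $r$, and this completes the proof.\hfill$\square$

\subsection{Corollary and remarks}

Letting $k\to\infty$ in Theorem~\ref{thm:worst} shows that the factor in Corollary~\ref{cor:factor} is the best possible.

\begin{corollary}
For every $\Fb_q$ and every $r>1$,
\begin{equation*}
\sup_G\frac{\beta_G^*(r)}{\betalin(G)}=\sup_G\frac{\beta_{G,q}^*(r)}{\betalin(G)}=\frac r{r-1}.
\end{equation*}
\end{corollary}

The converse uses only the average locality. Theorem~\ref{thm:worst} therefore remains true if the constraint is placed on $\ravg$ in place of $r$.

The following example shows that scalar linear codes cannot replace the vector codes of Theorem~\ref{thm:achieve}. It uses a counting argument similar to that of~\cite{KSCF}.

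\begin{example}
Let $G=G_2(L,1)$ with $L\geq3$. Its receivers are the pairs $(\p v_i,\p w_i)$ of vectors in $\Fb_2^L$ with $\p v_i\cdot\p w_i=1$, where $V_i$ is spanned by $\p v_i$ and $W_i=\p w_i^\perp$. Thus $N=(2^L-1)2^{L-1}\geq2^{2L-2}$. By Theorem~\ref{thm:achieve},
\begin{equation*}
\beta^*_{G,2}(2)\leq2L-2\leq\log_2N.
\end{equation*}

Now consider a binary scalar linear code with length $\ell$ and locality at most $2$. The proof of Lemma~\ref{lem:digest}, applied to $\cb_{R_i}$, shows that each receiver $i$ has a sum of at most two code symbols that equals $x_i$ plus a combination of its side information. Two receivers that use the same sum must know each other's messages. So a class of receivers with a common sum satisfies $\p v_j\cdot\p w_i=1$ for all its members $i,j$. If its vectors $\p v_j$ span a space of dimension $s$, then its vectors $\p w_i$ lie in an affine space of dimension $L-s$. Each class thus has at most $2^L$ members, and $(\ell+1)^2\geq N/2^L\geq2^{L-2}$. It follows that $\ell=\Omega(N^{1/4})$.
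\end{example}

\section{Conclusion and Discussion}\label{sec:conclusion}

\subsection*{Relation to other problems}

Index coding is commonly used to analyze the delivery phase of coded caching. Lemma~\ref{lem:transform} goes in the other direction. It converts the memory of a caching scheme into additional locality, and its load into additional broadcast rate.

The proof of Lemma~\ref{lem:transform} uses the side information only after the digests have been recovered. It therefore also gives a storage code. Take one column of the array for each linear form on $\Fb_q^k$, and use that form as its digest. Then, for rational $r\in(1,k)$, one can store $k$ files of a suitable common length in at most $(k-1)r/(r-1)$ file lengths, so that any linear combination of the files can be computed by reading at most $r$ file lengths. For files of one symbol, the linear version of this task is the covering code problem that appears in~\cite{NKL,KSCF}, where the storage is exponential in $k/r$.

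\subsection*{Conclusion}

Imposing locality $r>1$ multiplies the optimal linear rate of an index coding problem by at most $r/(r-1)$. Among problems of linear rate at most $k$, with $k>2$, the worst-case trade-off is exactly the curve $1/r+(k-1)/\beta=1$ for $1<r\leq k$, followed by $\beta=k$ for $r\geq k$.

Two questions remain open. The first is whether $\beta_G^*(r)=O(\betaopt(G))$ for some constant $r$ and all $G$, including problems whose good codes are all non-linear. By Corollary~\ref{cor:nonlinear}, this is equivalent to the existence of codes with rate $O(\betaopt(G))$ and bounded digest ratio. The second is whether the constant-factor guarantee of Theorem~\ref{thm:achieve} can be met for scalar linear codes with message length polynomial in $N$.

\appendices

\section{Proof of Lemma~\ref{lem:mixing}}\label{app:mixing}

Put $w=L-M$ and $\gs n=(Q^n-1)/(Q-1)$. The vertices of the Grassmann graph are the $w$-dimensional subspaces of $\Fb_Q^L$, and two of them are adjacent if their intersection has dimension $w-1$. Since $w>M$, the eigenvalues of its adjacency matrix $\p A$ are
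\begin{equation*}
\theta_j=Q^{j+1}\gs{w-j}\gs{M-j}-\gs j,\qquad0\leq j\leq M,
\end{equation*}
and $\theta_0$ is simple, with the constant functions as its eigenspace~\cite[Theorem~9.3.3]{BCN}.

Define $(\mathcal Tf)(X)=\Eb[f(W_i)\,|\,X]$, and let $\mathcal T^*$ be the adjoint of $\mathcal T$ with respect to the uniform probability measures. Then $\mathcal T^*\mathcal T$ is the transition matrix of the walk that moves from $W$ to a random hyperplane $X$ of $W$, and then to a random $w$-dimensional space $W'\supset X$. There are $\gs w$ choices for $X$ and $\gs{M+1}$ choices for $W'$. Two distinct spaces $W$ and $W'$ share one hyperplane if they are adjacent, and none otherwise. Hence
\begin{equation*}
\mathcal T^*\mathcal T=\frac{\gs w\p I+\p A}{\gs w\gs{M+1}}.
\end{equation*}
We have $\gs w-\gs j=Q^j\gs{w-j}$ and $1+Q\gs{M-j}=\gs{M+1-j}$. The eigenvalues of $\mathcal T^*\mathcal T$ are therefore
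\begin{equation*}
Q^j\,\frac{\gs{w-j}}{\gs w}\,\frac{\gs{M+1-j}}{\gs{M+1}}\leq Q^{-j},
\end{equation*}
where we used $\gs{n-j}\leq Q^{-j}\gs n$. On functions of mean zero, all the eigenvalues are at most $1/Q$. Thus $\operatorname{Var}(\mathcal Tf)\leq\operatorname{Var}(f)/Q$.

The covariance of $f(W_i)$ and $h(X)$ equals that of $(\mathcal Tf)(X)$ and $h(X)$. A variable with values in $[0,1]$ has variance at most $1/4$. By the Cauchy--Schwarz inequality, the covariance has absolute value at most $\sqrt{1/(4Q)}\cdot\sqrt{1/4}=\eta$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:numerical}}\label{app:numerical}

For $u=0,\dots,\ell$, let
\begin{equation*}
A(u)=\frac1a\sum_{t\leq u}h_t,\qquad B(u)=\sum_{t>u}p_t(1-h_t).
\end{equation*}
The function $A$ is non-decreasing with $A(0)=0$, and $B$ is non-increasing with $B(\ell)=0$. The hypothesis is $A(u)+B(u)\geq\mu$. In particular, $A(\ell)\geq\mu$ and $B(0)\geq\mu$. So for each $z\in(0,\mu)$ there are unique indices $\sigma=\sigma(z)$ and $\tau=\tau(z)$ in $[\ell]$ such that
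\begin{equation*}
A(\sigma-1)<z\leq A(\sigma),\qquad B(\tau)<\mu-z\leq B(\tau-1).
\end{equation*}
They satisfy
\begin{equation*}
B(\sigma-1)\geq\mu-A(\sigma-1)>\mu-z>B(\tau),
\end{equation*}
and hence $\sigma\leq\tau$. Moreover, $B(\tau-1)>B(\tau)$ implies $p_\tau>0$. Thus $p_{\sigma(z)}\geq p_{\tau(z)}>0$ for every $z$.

The set of $z$ with $\sigma(z)=t$ is an interval of length at most $h_t/a$. The set of $z$ with $\tau(z)=t$ is an interval of length at most $p_t(1-h_t)$. Writing $P=\sum_tp_t\geq B(0)>0$, we obtain
\begin{align*}
\int_0^\mu p_{\sigma(z)}\,dz&\leq\frac1a\sum_tp_th_t=\frac{P-B(0)}a\leq\frac{P-\mu}a,\\
\int_0^\mu\frac{dz}{p_{\tau(z)}}&\leq\sum_t(1-h_t)=\ell-aA(\ell)\leq\ell-a\mu.
\end{align*}
Since $p_{\sigma(z)}/p_{\tau(z)}\geq1$, the Cauchy--Schwarz inequality shows that the product of the two integrals is at least $\mu^2$. Therefore
\begin{equation*}
a\mu^2\leq(P-\mu)(\ell-a\mu),
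\end{equation*}
that is, $\mu\ell+a\mu P\leq P\ell$. Dividing by $P\ell$ proves the lemma.\hfill$\square$

\end{document}
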